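\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gph}{G_{\mathrm{ph}}}
\newcommand{\ff}[2]{{#1}^{\underline{#2}}}

\begin{document}

\begin{center}
{\Large\bf OPTIMAL LIGHT FOR TRAINING\\[1mm]
RANDOM LINEAR OPTICAL MODULES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
The gradients of a randomly initialized linear optical module depend on the intensity of its input. We determine how large they can be, at mean photon number $E$ in $m$ modes, when the input state and the observable are both chosen freely. The uncertainty relation permits a mean square gradient of order $E^{2}$ per unit measurement variance. We prove that for $m\ge 3$ the optimum has order $E+E^{2}/m^{2}$ among states whose photon number fluctuates no more than that of a squeezed vacuum. For large $m$ the optimum is asymptotic to $2E$ if $E\ll m$ and to $2E/e$ if $m\ll E\ll m^{2}$, and coherent light with one homodyne detector attains both values. Squeezed light gains an unbounded factor when $E\gg m^{2}$. For number-conserving observables, every input state is shot noise limited when $m\ge3$, whereas Heisenberg scaling is possible when $m=2$.
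\end{abstract}

\section{Introduction}

A quantum optical neural network (QONN) is trained by measuring how the mean of an observable responds to the angles of beamsplitters and phase shifters. In deep random qubit circuits the corresponding response is exponentially small, a phenomenon known as a barren plateau landscape (BPL) \cite{mcclean}. For random linear optical modules on $m$ modes, Volkoff showed that the input intensity $E$ is decisive \cite{volkoff}. A compiling cost function with coherent input has a BPL when $E$ is proportional to $m$, but its mean square gradient decays subexponentially when $E\sim m^{r}$ with $r<1$. That analysis concerns coherent states and particular observables. Since nonclassical light can make an interferometer quadratically more sensitive, one can ask how large a gradient the same intensity could produce with other light and other detectors, and when coherent light is the best choice. These are the questions addressed here.

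To state them precisely, let $\hat U$ be the linear optical unitary associated with $U\in\mathcal U(m)$ and let $N$ be the total photon number. Given an $m$-mode state $\rho$ with $\langle N\rangle=E$ and $\langle N^{2}\rangle<\infty$, and a bounded self-adjoint operator $H$, the cost function is
\begin{equation}
C(U)=\tr\big(H\hat U\rho\hat U^{*}\big).
\end{equation}
For Hermitian $X$ put $\partial_{X}C(U)=\frac{d}{d\theta}C(Ue^{i\theta X})|_{\theta=0}$. With $\Ex$ denoting the Haar average, define
\begin{equation}
G=\sum_{X}\Ex(\partial_{X}C)^{2},\qquad
\Gph=\Ex(\partial_{\mathbb I}C)^{2},\qquad
\sigma^{2}=\Ex\tr\big(H^{2}\hat U\rho\hat U^{*}\big)-(\Ex C)^{2},
\end{equation}
where $X$ runs over a Frobenius-orthonormal basis of the Hermitian matrices. Thus $G$ is the mean square gradient. The response $\Gph$ to a global phase vanishes if $\rho$ or $H$ commutes with $N$. The variance $\sigma^{2}\le\|H\|^{2}$ of one measurement outcome from a random circuit fixes the scale of $H$.

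Following \cite{volkoff}, a single trainable layer sits in a circuit $U=U_{+}e^{i\theta X}U_{-}$ with $U_{\pm}$ independent and Haar distributed. Then $\partial_{\theta}C=\partial_{U_{-}^{*}XU_{-}}C(U)$, and $U$ is independent of $U_{-}$. For a traceless generator such as a beamsplitter, Schur's lemma gives
\begin{equation}
\Ex(\partial_{\theta}C)^{2}=\frac{\|X\|_{F}^{2}}{m^{2}-1}\Big(G-\frac{\Gph}{m}\Big).
\label{eq:layer}
\end{equation}
We will see that $\Gph\le G$, so $G$ determines (\ref{eq:layer}) up to a factor between $1-1/m$ and $1$.

Let $\mathcal G(m,E)$ be the supremum of $G/\sigma^{2}$ over all $H$ and $\rho$ with $\sigma>0$, $\langle N\rangle=E$ and $\langle N^{2}\rangle\le 3E^{2}+2E$. The last bound is the value for a single-mode squeezed vacuum. We prove that, with absolute implied constants,
\begin{equation}
\mathcal G(m,E)=\Theta\Big(E+\frac{E^{2}}{m^{2}}\Big)\qquad\text{for all } m\ge3,\ E>0,
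\label{eq:order}
\end{equation}
and that, as $m\to\infty$,
\begin{equation}
\frac{\mathcal G(m,E)}{E}\longrightarrow
\begin{cases}
2 & \text{if } E/m\to0,\\
2/e & \text{if } E/m\to\infty \text{ and } E/m^{2}\to0,\\
\infty & \text{if } E/m^{2}\to\infty .
\end{cases}
\label{eq:limits}
\end{equation}
Coherent light attains the first two limits (Sec.~\ref{sec:example}). The upper bounds come from explicit inequalities that hold for all states (Sec.~\ref{sec:upper}). The third limit is realized by squeezed light, and the hypothesis $m\ge3$ in those inequalities cannot be removed (Sec.~\ref{sec:lower}).

The general bound available from the uncertainty relation is $G\le4\langle N^{2}\rangle\sigma^{2}$. Heisenberg scaling of the Fisher information does occur in multimode circuits \cite{matsubara,gramegna}, and it survives the restriction to fixed detectors \cite{oszmaniec,triggiani}. However, Fisher information allows the function of the detector outcomes to be adapted to $U$, while a cost function must be chosen before the random initialization. Our upper bounds measure the price of this difference. The closest work on trainability treats a fixed photon number. Mhiri et al.\ \cite{mhiri} express the second moment of $C$ through the weights of $\rho$ and $H$ in the irreducible operator subspaces of $\mathcal U(m)$. These weights are evaluated for particular families of states and observables in \cite{monbroussou,makarovskiy}, and the latter work also advocates normalizing by the measurement variance. We use the same decomposition, extended to coherences between photon numbers. The new ingredient is a bound on the weights of an arbitrary state that is uniform in $m$ and in the photon number (Proposition~\ref{prop:multipole}). For related trainability results see \cite{zhang,horner}.

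An asterisk denotes the adjoint, $\|\cdot\|_{2}$ is the Hilbert--Schmidt or $L^{2}$ norm, and $(x)_{i}$ and $\ff{x}{i}$ are the rising and falling factorials. We write $k=m-1$, so the $n$-photon space $\mathcal F_{n}$ has dimension $d_{n}=\binom{n+k}{k}$. The averages in \cite{volkoff} are over $O(2m)$. Passive circuits form its subgroup $\mathcal U(m)$, which gives the same distribution of output states for a coherent input and is the group we use for general inputs.

\section{Coherent light and homodyne detection: basic example}\label{sec:example}

Place a coherent state of amplitude $\sqrt E$ in the first mode and measure the quadrature $\hat q_{1}$ at the output. The outcome is Gaussian, with variance $1/2$ and mean $\xi=\sqrt{2E}\,\mathrm{Re}\,U_{11}$. One has
\[
\Ex\xi^{2}=\frac Em,\qquad \sum_{X}(\partial_{X}\xi)^{2}=E\,(1-\mathrm{Re}\,U_{11}^{2}),
\]
and the second expression has Haar average $E$. The observables $\sin(\tau\hat q_{1})$ and $\cos(\tau\hat q_{1})$ give the cost functions $e^{-\tau^{2}/4}\sin\tau\xi$ and $e^{-\tau^{2}/4}\cos\tau\xi$.

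For the sine, $G/\sigma^{2}$ tends to $E/(1/2+E/m)$ as $\tau\to0$. For general $\tau$, the two values of $G$ add up to $\tau^{2}e^{-\tau^{2}/2}E$, and the two values of $\sigma^{2}$ add up to at most $1$. At $\tau^{2}=2$, one of the two observables therefore has $G/\sigma^{2}\ge2E/e$. Hence
\begin{equation}
\mathcal G(m,E)\ge\max\Big\{\frac{2E}{1+2E/m},\ \frac{2E}{e}\Big\}.
\label{eq:coh}
\end{equation}
The behavior of this bound changes at linear intensity, the scale at which the compiling cost of \cite{volkoff} develops a BPL. Here only a factor $e$ is lost. The next section shows that no choice of light or detector avoids this loss in the range $m\ll E\ll m^{2}$.

\section{Arbitrary input states and arbitrary detection}\label{sec:upper}

For integers $a,b,j\ge0$ we always write $n=a+j$ and $n'=b+j$. Let $V^{j}_{a,b}$ be the space of maps $\mathcal F_{n}\to\mathcal F_{n'}$ given by normally ordered harmonic polynomials of degree $a$ in the annihilation operators and degree $b$ in the creation operators. We use the following standard facts (see \cite{folland}, and \cite{mhiri} for $n=n'$). The maps $\mathcal F_{n}\to\mathcal F_{n'}$ form the orthogonal sum of the spaces $V^{j}_{n-j,n'-j}$. Under conjugation by $\hat U$, the space $V^{j}_{a,b}$ is irreducible with highest weight $(b,0,\dots,0,-a)$. We denote its dimension by $D=D_{a,b}$. Its Casimir eigenvalue is
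\[
a(a+k)+b(b+k)=\lambda_{a,b}+(a-b)^{2},\qquad \lambda_{a,b}:=2ab+k(a+b).
\]
If $C_{a,b}$ is the corresponding Peter--Weyl component of $C$, then
\begin{equation}
G-\Gph=\sum_{a,b}\lambda_{a,b}\|C_{a,b}\|_{2}^{2},\qquad
\Gph=\sum_{a,b}(a-b)^{2}\|C_{a,b}\|_{2}^{2}.
\label{eq:spectral}
\end{equation}

For unit vectors $\psi\in\mathcal F_{n}$ and $\phi\in\mathcal F_{n'}$, let the multipole weight $r$ be the squared norm of the component of $|\phi\rangle\langle\psi|$ in $V^{j}_{a,b}$. By Schur orthogonality,
\begin{equation}
\Ex\big|\langle\phi|\hat U^{*}A\hat U|\psi\rangle\big|^{2}=\frac{r}{D}\|A\|_{2}^{2}\qquad(A\in V^{j}_{a,b}).
\label{eq:schur}
\end{equation}
It is convenient to normalize the weight as $\gamma=r\sqrt{d_{n}d_{n'}}/D$.

\begin{proposition}\label{prop:multipole}
Let $m\ge3$, $a\ge b$ and $L=(a+b)/2$. For all unit vectors $\psi\in\mathcal F_{n}$ and $\phi\in\mathcal F_{n'}$, one has $\gamma\le\sqrt{d_{n'}/d_{n}}$ and
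\begin{equation}
\gamma\le\sqrt{\frac{(n'+1)(n'+2)}{(n+1)(n+2)}}\;
\min\Big\{1,\frac{n+1}{(a+1)(b+1)}\Big\}\;
\prod_{i=3}^{m-1}\frac{n+i}{n+i+L}.
\label{eq:multipole}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:racah}. The minimum in (\ref{eq:multipole}) is supplied by the third mode and compensates the term $2ab$ in $\lambda_{a,b}$. The product is supplied by the remaining modes and compensates the term $k(a+b)$. Together they yield our main inequalities.

\begin{proposition}\label{prop:main}
Let $\kappa_{m}=5$ for $3\le m\le21$ and $\kappa_{m}=2$ for $m\ge22$. For $m\ge3$, every state with $\langle N^{2}\rangle<\infty$ and every bounded self-adjoint $H$ satisfy
\begin{align}
G-\Gph&\le\kappa_{m}E\,\sigma^{2},\label{eq:shot}\\
\Gph&\le\min\Big\{4\operatorname{Var}N,\ \frac{2\langle N(N+m-1)\rangle}{(m-1)^{2}}\Big\}\sigma^{2}.\label{eq:phase}
\end{align}
If $m\ge5$, then also
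\begin{equation}
G-\Gph\le\langle w_{*}(N)\rangle\,\sigma^{2},\qquad
w_{*}(n):=\frac{2(m-1)}{e(m-4)}(n+m)+\frac{4(n+m)^{2}}{(m-4)^{2}}.
\label{eq:bright}
\end{equation}
\end{proposition}

\begin{proof}
The bound involving $\operatorname{Var}N$ is the uncertainty relation for $H$ and $N$, averaged over $U$. Each remaining bound has the form $\langle w(N)\rangle\sigma^{2}$ for a function $w\ge0$. It suffices to prove it with $s=\Ex\tr(H^{2}\hat U\rho\hat U^{*})$ in place of $\sigma^{2}$, and then to subtract the constant $\Ex C$ from $H$.

We may assume that $\rho$ has bounded photon number. Indeed, the generator of $\widehat{e^{i\theta X}}$ has norm at most $n\|X\|$ on $\mathcal F_{n}$. Since $\langle N^{2}\rangle<\infty$, the normalized truncations of $\rho$ approximate $C$ and its first derivatives uniformly, and they also approximate $s$ and $\langle w(N)\rangle$. We may further assume that $\rho$ is pure. By (\ref{eq:spectral}), $\sqrt{G-\Gph}$ and $\sqrt{\Gph}$ are convex in $\rho$, whereas $\sqrt{\langle w(N)\rangle s}$ is concave.

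Write the state as $\sum_{n}\sqrt{p_{n}}\,\psi_{n}$ with unit vectors $\psi_{n}\in\mathcal F_{n}$. For fixed $(a,b)$, let $h_{j}$ be the squared norm of the component of $H$ in $V^{j}_{a,b}$, and let $\gamma_{j}$ be the normalized weight of $|\psi_{n'}\rangle\langle\psi_{n}|$. The triangle inequality and (\ref{eq:schur}) give
\begin{equation}
\|C_{a,b}\|_{2}\le\sum_{j}\Big(\frac{p_{n}p_{n'}h_{j}\gamma_{j}}{\sqrt{d_{n}d_{n'}}}\Big)^{1/2}.
\label{eq:triangle}
\end{equation}
Since $\Ex\,\hat U\rho\hat U^{*}=\bigoplus_{n}p_{n}\mathbb I/d_{n}$ and $H=H^{*}$,
\[
s=\sum_{a,b}s_{a,b},\qquad s_{a,b}:=\frac12\sum_{j}h_{j}\Big(\frac{p_{n}}{d_{n}}+\frac{p_{n'}}{d_{n'}}\Big).
\]
Both $s_{a,b}$ and $\|C_{a,b}\|_{2}$ are symmetric in $a,b$, so take $a\ge b$. For $\mu\ge0$, the inequality
\begin{equation}
\mu\|C_{a,b}\|_{2}^{2}\le\langle w(N)\rangle\,s_{a,b}
\label{eq:termwise}
\end{equation}
follows from either of the conditions
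\[
\text{(I)}\ \ \mu\gamma_{j}\le\sqrt{w(n)w(n')}\ \text{ for all } j,\qquad\qquad
\text{(II)}\ \ 2\mu\,d_{n'}/d_{n}\le w(n)\ \text{ for all } j.
\]
To see this, apply the Cauchy--Schwarz inequality to (\ref{eq:triangle}), using $\gamma_{j}\le\sqrt{d_{n'}/d_{n}}$ in case (II). The left side of (\ref{eq:termwise}) is then at most
\[
\Big(\sum_{j}\sqrt{w(n)p_{n}\,w(n')p_{n'}}\Big)\Big(\sum_{j}h_{j}\sqrt{\frac{p_{n}p_{n'}}{d_{n}d_{n'}}}\Big)
\quad\text{or}\quad
\Big(\sum_{j}w(n)p_{n}\Big)\Big(\sum_{j}\frac{h_{j}p_{n'}}{2d_{n'}}\Big),
\]
respectively. In each case the first factor is at most $\langle w(N)\rangle$ and the second is at most $s_{a,b}$.

Put $\beta=a-b$ and $t=n/(n+k)$, so that $d_{n'}/d_{n}\le t^{\beta}$. For $\beta\ge1$, the inequality of arithmetic and geometric means gives $\beta t^{(\beta-1)/2}\le\sum_{i=0}^{\beta-1}t^{i}\le1/(1-t)$. Hence $\beta^{2}t^{\beta}\le n(n+k)/k^{2}$. Condition (II) thus holds with $\mu=\beta^{2}$ and $w(n)=2n(n+k)/k^{2}$, and summing (\ref{eq:termwise}) proves (\ref{eq:phase}).

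Now take $\mu=\lambda_{a,b}$, with $w(n)=\kappa_{m}n$ or $w=w_{*}$. If $b=0$, then $\mu=ka$. The bounds $at^{a}\le t/(1-t)$ and $at^{a}\le1/(e(1-t))$ give
\[
2ka\,t^{a}\le\min\{2n,\ 2(n+k)/e\},
\]
so (II) holds for both choices of $w$. If $b\ge1$, then (I) holds for both choices. This is deduced from Proposition~\ref{prop:multipole} and its proof in Appendix~\ref{app:constants}. Summing (\ref{eq:termwise}) proves (\ref{eq:shot}) and (\ref{eq:bright}).
\end{proof}

When $\langle N^{2}\rangle\le3E^{2}+2E$, inequality (\ref{eq:phase}) gives $\Gph/\sigma^{2}=O(E/m+E^{2}/m^{2})$. With (\ref{eq:shot}), this is the upper bound in (\ref{eq:order}). If $m\to\infty$ and $E/m^{2}\to0$, then $\Gph/\sigma^{2}=o(E)$. If also $E/m\to\infty$, then $\langle w_{*}(N)\rangle=(2/e+o(1))E$. Comparison with (\ref{eq:coh}) proves the first two limits in (\ref{eq:limits}). In particular, the constant $2$ in (\ref{eq:shot}) cannot be replaced by a smaller constant independent of $m$.

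For cost functions based on photon counting, and for inputs of definite photon number, $\Gph=0$. Every beamsplitter in a module with $m\ge22$ modes then obeys
\[
\Ex(\partial_{\theta}C)^{2}\le\frac{2E\,\|X\|_{F}^{2}}{m^{2}-1}\,\sigma^{2},
\]
however bright or entangled the input is. For arbitrary observables, (\ref{eq:shot}) and (\ref{eq:phase}) give $G/\sigma^{2}=O(E)$ whenever $\operatorname{Var}N=O(E)$. This includes coherent light of any intensity.

\section{Squeezed light and two-mode circuits}\label{sec:lower}

Proposition~\ref{prop:main} leaves two possible routes to Heisenberg scaling: coherence between very different photon numbers, and circuits with two modes. Both can be realized, even with observables of norm at most one.

\begin{proposition}\label{prop:lower}
\textup{(a)} Let $m\ge2$ and $E\ge8m$. For a single-mode squeezed vacuum of intensity $E$, there is an observable with $\|H\|\le1$ and $G\ge10^{-5}E^{2}/m^{2}$.

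\textup{(b)} Let $m=2$ and $n\ge1$. For the state $(|n,0\rangle+|0,n\rangle)/\sqrt2$, there is a number-conserving observable with $\|H\|\le1$ and $G\ge n^{2}/6$.
\end{proposition}

\begin{proof}
(a) Put the light in the first mode. With a suitable squeezing phase, its Fock amplitudes $c_{n}$ vanish for odd $n$ and are positive and decreasing along even $n$, since $c_{2i}^{2}=\binom{2i}{i}4^{-i}E^{i}(E+1)^{-i-1/2}$. The output occupies the mode $u=Ue_{1}$, which is uniform on the unit sphere of $\mathbb C^{m}$. Let $J$ be the isometry from Fock space into $L^{2}$ of that sphere which sends the state of $n$ photons in mode $u$ to the function $v\mapsto\sqrt{d_{n}}(\bar v\cdot u)^{n}$.

Set $\beta=2\lfloor E/8m\rfloor$, so that $E/8m\le\beta\le E/4m$. There is a nonzero homogeneous holomorphic polynomial $P$ of degree $\beta$ such that $f=\mathrm{Re}\,P$ satisfies $\|f\|_{1}^{2}\ge\frac2\pi\|f\|_{2}^{2}$ on the sphere (compare the flat polynomials of \cite{ryll}). Indeed, give $P$ independent standard complex Gaussian coefficients in an orthonormal basis. Each $f(v)$ is then a centered real Gaussian with the same variance, so the inequality holds on average by Jensen's inequality.

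Take $H=J^{*}\,\mathrm{sgn}(f)\,J$. Then
\[
C=\Ex_{v}\,\mathrm{sgn}f(v)\,\Big|\sum_{n}c_{n}\sqrt{d_{n}}(\bar v\cdot u)^{n}\Big|^{2}.
\]
A homogeneous holomorphic polynomial $g$ of degree $n$ satisfies $d_{n}\Ex_{u}\,g(u)(v\cdot\bar u)^{n}=g(v)$. Applying this to $g(u)=P(u)(\bar v\cdot u)^{n-\beta}$, and noting that the other terms vanish by phase invariance, we obtain
\[
\Ex_{u}\,Cf(u)=\eta\|f\|_{1},\qquad \eta=\sum_{n\ge\beta}c_{n}c_{n-\beta}\sqrt{d_{n-\beta}/d_{n}}.
\]
The function $f(Ue_{1})$ lies in the components $(\beta,0)$ and $(0,\beta)$. By (\ref{eq:spectral}) and the Cauchy--Schwarz inequality, $G\ge\frac2\pi\beta^{2}\eta^{2}$.

For $n\ge E/2$ we have $d_{n-\beta}/d_{n}\ge1-m\beta/n\ge1/2$ and $c_{n}c_{n-\beta}\ge c_{n}^{2}$. The Paley--Zygmund inequality gives $\Pr(N\ge E/2)\ge E^{2}/(4\langle N^{2}\rangle)\ge1/16$. Thus $\eta^{2}\ge1/512$, and (a) follows.

(b) The space $V^{0}_{n,n}$ has dimension $D=2n+1$ and contains $|n,0\rangle\langle0,n|$ and its adjoint. The input therefore has weight $r\ge1/2$ in it. Let $A=\sum_{\alpha}g_{\alpha}A_{\alpha}$, where the $A_{\alpha}$ form a Hermitian orthonormal basis of this space and the $g_{\alpha}$ are independent standard real Gaussians. By Schur's lemma, $\sum_{\alpha}A_{\alpha}^{2}=(D/d_{n})\mathbb I$. Hence $\Ex\tr A^{2}=D$, and Wick's formula gives $\Ex\tr A^{4}\le3D^{2}/d_{n}$.

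H\"older's inequality now yields $(\Ex\tr|A|)^{2}\ge Dd_{n}/3$, so some nonzero $A$ has $(\tr|A|)^{2}\ge(d_{n}/3)\tr A^{2}$. The component of $H=\mathrm{sgn}\,A$ in $V^{0}_{n,n}$ then has squared norm at least $d_{n}/3$. By (\ref{eq:spectral}) and (\ref{eq:schur}),
\[
G\ge2n(n+1)\cdot\frac{n+1}{3}\cdot\frac1{2(2n+1)}\ge\frac{n^{2}}6.\qedhere
\]
\end{proof}

Since $\sigma\le1$ in part (a), it proves the third limit in (\ref{eq:limits}). Together with (\ref{eq:coh}), it also completes the proof of (\ref{eq:order}), because $E^{2}/m^{2}\le3E$ when $E<8m$ and $m\ge3$. In part (b) one has $\Gph=0$, so (\ref{eq:shot}) fails for $m=2$ with any constant.

\section{Discussion}

The intensity transitions found in \cite{volkoff} are joined by one at $E\sim m^{2}$, above which the type of light determines the order of the best gradient. Below it, coherent light is optimal up to a constant factor, and it is asymptotically optimal outside the window $E\sim m$. The upper bounds allow arbitrary nonlinear layers before and after the module. Earlier layers only change $\rho$. Later layers, noise and independent local oscillators can be absorbed into $H$, and the variance of the actual outcome is then at least $\sigma^{2}$. The bounds do not cover inputs entangled with reference modes that bypass the module and are measured with its output.

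We have not determined the leading constant when $E\sim m$ or $E\gtrsim m^{2}$, and the value $\kappa_{m}=5$ is not optimized. The observables of Proposition~\ref{prop:lower} come from an existence argument, and we give no efficient implementation of them. Finally, $G$ describes the signal at random initialization. A large value of $G$ does not by itself imply that gradient descent converges.

\appendix
\section{Multipole weights via Racah polynomials}\label{app:racah}

We bound $r$ by the eigenvalues of an invariant two-copy operator, a device familiar from quantum weight enumerators \cite{rains}. As is usual for recoupling coefficients, these eigenvalues are Racah polynomials \cite[Sec.~9.2]{kls}. The proof of Proposition~\ref{prop:multipole} then rests on two recurrences that change the number of modes. Throughout, $a\ge b$, $\beta=a-b$ and $S=n+n'$. Steps 1 and 2 hold for every $m\ge2$.

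\medskip\noindent\textit{Step 1: the two-copy operator.}
For an orthonormal basis $\{A_{\alpha}\}$ of $V^{j}_{a,b}$, let
\[
K=\sum_{\alpha}A_{\alpha}\otimes A_{\alpha}^{*}:\ \mathcal F_{n}\otimes\mathcal F_{n'}\to\mathcal F_{n'}\otimes\mathcal F_{n}.
\]
This operator commutes with $\hat U\otimes\hat U$, and $r=\langle\phi\otimes\psi|K|\psi\otimes\phi\rangle$. Schur's lemma gives $\sum_{\alpha}A_{\alpha}^{*}A_{\alpha}=(D/d_{n})\mathbb I$. Writing $K$ as the row $(\mathbb I\otimes A_{\alpha}^{*})_{\alpha}$ times the column $(A_{\alpha}\otimes\mathbb I)_{\alpha}$, we find
\begin{equation}
r\le\|K\|\le D/d_{n}.
\label{eq:trivial}
\end{equation}
This proves $\gamma\le\sqrt{d_{n'}/d_{n}}$.

Let $r_{0}$ be the value of $r$ when all photons of $\psi$ and $\phi$ occupy the first mode. To compute it, use (\ref{eq:schur}) with $A=\hat a_{2}^{*b}\hat a_{1}^{a}$, where the $\hat a_{s}$ are the annihilation operators. The left side is $\ff{n}{a}\,\ff{n'}{b}\,a!\,b!\,k!/(a+b+k)!$, and summation over the Fock basis gives $\|A\|_{2}^{2}=a!\,b!\binom{j+a+b+k}{j}$. Therefore
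\begin{equation}
\frac{r_{0}}{D}=\frac{n!\,n'!\,k!}{j!\,(j+a+b+k)!},\qquad
\gamma^{(0)}:=\frac{r_{0}\sqrt{d_{n}d_{n'}}}{D}=\frac{\sqrt{n!\,n'!\,(n+k)!\,(n'+k)!}}{j!\,(j+a+b+k)!}.
\label{eq:r0}
\end{equation}

\medskip\noindent\textit{Step 2: its eigenvalues.}
Represent the two copies of Fock space by polynomials in $z,x\in\mathbb C^{m}$, with creation operators acting by multiplication and annihilation operators by differentiation. Put $\delta=z_{1}x_{2}-z_{2}x_{1}$ and $\Omega=\partial_{z_{1}}\partial_{x_{2}}-\partial_{z_{2}}\partial_{x_{1}}$. By the Pieri rule, the domain and target of $K$ are multiplicity free, with highest weight vectors
\[
f_{l}=\delta^{l}z_{1}^{n-l}x_{1}^{n'-l},\qquad f_{l}'=\delta^{l}z_{1}^{n'-l}x_{1}^{n-l}\qquad(0\le l\le n').
\]
The vectors $f_l$ and $f_l'$ have equal norms. Thus $Kf_{l}=r_{0}Z_{l}f_{l}'$ for some numbers $Z_{l}$, with $Z_{0}=1$ and $\|K\|=r_{0}\max_{l}|Z_{l}|$. In particular $\gamma\le\gamma^{(0)}\max_{l}|Z_{l}|$.

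The reproducing kernel of the harmonic polynomials of bidegree $(a,b)$ is a constant multiple of \cite{folland}
\[
(\bar v\cdot u)^{\beta}\sum_{i=0}^{b}\frac{(-b)_{i}(a+k)_{i}}{(k)_{i}\,i!}
\big(|u|^{2}|v|^{2}-|\bar v\cdot u|^{2}\big)^{i}\big(|u|^{2}|v|^{2}\big)^{b-i}.
\]
Up to a constant, $K$ is the normally ordered operator obtained by replacing $(u,\bar u,v,\bar v)$ with $(\partial_{z},z,\partial_{x},x)$. Terms that involve a coordinate beyond the second annihilate $f_{l}$. Apart from its coefficient, the $i$th summand therefore acts on $f_{l}$ as
\[
\delta^{i}\,{:}(x\cdot\partial_{z})^{\beta}(z\cdot\partial_{z})^{b-i}(x\cdot\partial_{x})^{b-i}{:}\,\Omega^{i}.
\]
Direct differentiation gives $\Omega^{i}f_{l}=\varphi_{i}(l,S)\,\delta^{l-i}z_{1}^{n-l}x_{1}^{n'-l}$, where
\[
\varphi_{i}(l,S)=\ff{l}{i}\,\ff{(S+1-l)}{i}.
\]
On polynomials of bidegree $(n-i,n'-i)$, Euler's identity reduces the normally ordered factor to $[(n'-i)!/j!]^{2}(x\cdot\partial_{z})^{\beta}$. Since $x\cdot\partial_{z}$ annihilates $\delta$, its $\beta$th power contributes $(n-l)!/(n'-l)!$. Collecting factors and normalizing by $Z_{0}=1$, we obtain
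\begin{equation}
Z_{l}=Z^{k}_{l}(a,b,j)=\frac{W^{k}_{l}(a,b,j)}{\ff{n}{l}\,\ff{n'}{l}},
\label{eq:Z}
\end{equation}
where, for any integer $l\ge0$, $W^{k}_{l}$ is the polynomial in $a,b,j$ given by
\begin{align}
W^{k}_{l}(a,b,j)&=\sum_{i=0}^{l}(-1)^{i}\binom li\frac{\ff{b}{i}\,(a+k)_{i}\,\ff{(S+1-l)}{i}}{(k)_{i}}\big[\ff{(n'-i)}{l-i}\big]^{2}\label{eq:W1}\\
&=\sum_{i=0}^{l}(-1)^{i}\binom li\frac{\ff{a}{i}\,\ff{b}{i}\,(S+k+1-l)_{i}}{(k)_{i}}\big[\ff{j}{l-i}\big]^{2}.\label{eq:W2}
\end{align}
The second equality is Whipple's transformation \cite[Theorem 3.3.3]{aar}. It states that if $y_{1}+y_{2}+y_{3}=t_{1}+t_{2}+t_{3}-l+1$, then
\begin{multline*}
{}_{4}F_{3}\Big(\begin{matrix}-l,\,t_{1},\,t_{2},\,t_{3}\\ y_{1},\,y_{2},\,y_{3}\end{matrix};1\Big)
=\frac{(y_{2}-t_{1})_{l}(y_{3}-t_{1})_{l}}{(y_{2})_{l}(y_{3})_{l}}\\
\times{}_{4}F_{3}\Big(\begin{matrix}-l,\,t_{1},\,y_{1}-t_{2},\,y_{1}-t_{3}\\ y_{1},\,t_{1}+1-l-y_{2},\,t_{1}+1-l-y_{3}\end{matrix};1\Big).
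\end{multline*}
We apply it with $(t_{1},t_{2},t_{3})=(-b,a+k,l-S-1)$ and $(y_{1},y_{2},y_{3})=(k,-n',-n')$ for generic $j$, and extend to all $j$ by continuity. By (\ref{eq:W2}), $W^{k}_{l}$ is symmetric in $a,b$ and vanishes when $l=n'+1$.

In this notation, (\ref{eq:trivial}) and (\ref{eq:r0}) say that
\begin{equation}
|Z^{k}_{l}(a,b,j)|\le T_{k}(a,b,j):=\frac{j!\,(j+a+b+k)!}{n'!\,(n+k)!}\qquad(0\le l\le n').
\label{eq:T}
\end{equation}

\medskip\noindent\textit{Step 3: from two modes to three.}
We trade the third mode for an additional photon. By (\ref{eq:W1}) with the roles of the first two arguments exchanged, for $0\le l\le n+1$,
\[
F(l):=\frac{W^{1}_{l}(a+1,b,j)}{[\ff{(n+1)}{l}]^{2}}
=\sum_{i=0}^{a+1}\frac{(-a-1)_{i}(b+1)_{i}}{i!^{2}\,[\ff{(n+1)}{i}]^{2}}\,\varphi_{i}(l,S+1).
\]
The identity $\varphi_{i}(l+1,S+1)-\varphi_{i}(l,S+1)=i(S+1-2l)\varphi_{i-1}(l,S)$ gives, term by term, the forward shift relation
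\[
F(l)-F(l+1)=(S+1-2l)\,\frac{(a+1)(b+1)}{(n+1)^{2}}\,\frac{W^{2}_{l}(a,b,j)}{[\ff{n}{l}]^{2}}\qquad(0\le l\le n').
\]
Multiplying by $\ff{(n+1)}{l+1}/\ff{n'}{l}$ and dividing by $S+1-2l$, we get
\[
\frac{(a+1)(b+1)}{n+1}Z^{2}_{l}(a,b,j)
=\frac{(n+1-l)Z^{1}_{l}(a+1,b,j)-(n'-l)Z^{1}_{l+1}(a+1,b,j)}{S+1-2l}.
\]
For $l=n'$ the last term is absent, since $F(n'+1)=0$. The absolute values of the two coefficients on the right add up to one, and $T_{1}(a+1,b,j)=T_{2}(a,b,j)$. Using (\ref{eq:T}) for $k=1$ and for $k=2$, we conclude that
\begin{equation}
|Z^{2}_{l}(a,b,j)|\le M(j):=T_{2}(a,b,j)\min\Big\{1,\frac{n+1}{(a+1)(b+1)}\Big\}.
\label{eq:base}
\end{equation}

\medskip\noindent\textit{Step 4: further modes preserve the bound.}
Fix $a,b$ and suppress them from the notation. For $k\ge3$ and $1\le l\le n'$, put
\[
g=S+k-l\ \ge k-1,\qquad \omega=\frac{1/g+1/l}{1/(k-1)+1/l}\in[0,1].
\]
Expand $W^{k}_{l}(j)$, $W^{k-1}_{l}(j)$ and $j^{2}W^{k}_{l-1}(j-1)$ by (\ref{eq:W2}). Their $i$th terms have the common factor $(-1)^{i}\binom li\ff{a}{i}\,\ff{b}{i}\,[\ff{j}{l-i}]^{2}(g)_{i}/(k)_{i}$. The remaining factors are $1+i/g$, $1+i/(k-1)$ and $1-i/l$, respectively. The first is the average of the other two with weights $\omega$ and $1-\omega$. Hence
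\begin{equation}
Z^{k}_{l}(j)=\omega\,Z^{k-1}_{l}(j)+(1-\omega)\frac{j^{2}}{nn'}\,Z^{k}_{l-1}(j-1),
\label{eq:rec}
\end{equation}
where the last term is absent if $j=0$. For $j\ge1$, since the minimum in (\ref{eq:base}) is nondecreasing in $j$ and $j\le n$,
\[
\frac{j^{2}}{nn'}\,\frac{M(j-1)}{M(j)}\le\frac{j(n+2)}{n(j+a+b+2)}\le1.
\]
Also $Z^{k}_{0}=1=Z^{2}_{0}\le M(j)$. Induction on $k$, and for each $k$ on $l$, now shows from (\ref{eq:base}) and (\ref{eq:rec}) that $|Z^{k}_{l}(j)|\le M(j)$ for all $k\ge2$. Therefore
\[
\gamma\le\gamma^{(0)}M(j)=\sqrt{\frac{(n'+1)(n'+2)}{(n+1)(n+2)}}\,
\min\Big\{1,\frac{n+1}{(a+1)(b+1)}\Big\}\prod_{i=3}^{k}\frac{\sqrt{(n+i)(n'+i)}}{j+2L+i}.
\]
Each factor of the product is at most $(j+L+i)/(j+2L+i)$, which is at most $(n+i)/(n+i+L)$. This proves Proposition~\ref{prop:multipole}.\hfill$\square$

\section{Verification of condition (I)}\label{app:constants}

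Let $a\ge b\ge1$. Put $q=m-3$, $Q=(a+1)(b+1)$ and
\[
R(L)=\prod_{i=3}^{m-1}\Big(1+\frac{L}{n+i}\Big).
\]
Then $\lambda:=\lambda_{a,b}=2(Q-1+Lq)$. For both choices of $w$, the ratio $w(n)/((n+1)(n+2))$ is nonincreasing on the positive integers. The square root in (\ref{eq:multipole}) is thus at most $\sqrt{w(n')/w(n)}$, and (I) follows whenever
\begin{equation}
\lambda\min\{1,(n+1)/Q\}\le w(n)R(L).
\label{eq:goal}
\end{equation}

First take $w=w_{*}$, so $q\ge2$. With $u=L/(n+m)$ we have $R(L)\ge(1+u)^{q}$ and $\lambda\le2kL+2L^{2}$. The elementary bounds
\[
\frac{u}{(1+u)^{q}}\le\frac1{e(q-1)},\qquad \frac{u^{2}}{(1+u)^{q}}\le\frac{2}{(q-1)^{2}}
\]
give $\lambda\le w_{*}(n)R(L)$, as required.

Now take $w(n)=\kappa_{m}n$. If $a=b=1$, the vectors $\psi_{n}$ and $\psi_{n'}$ in the proof of Proposition~\ref{prop:main} coincide. Then $r$ is a fixed multiple of $\|\rho_{1}-\mathbb I/m\|_{2}^{2}$, where $\rho_{1}$ is the one-photon reduced density matrix of $\psi_n$. This is largest when $\rho_{1}$ is pure, so $\gamma\le\gamma^{(0)}=n/(n+m)$. Since $\lambda=2m$, we get $\lambda\gamma\le2n$, which gives (I).

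In all other cases $n\ge2$, and the left side of (\ref{eq:goal}) is at most $2(n+\max\{1,Lq\})$. The polynomial $R$ has nonnegative coefficients and $R(0)=1$, so $(R(L)-1)/L$ is nondecreasing. Its value at $L=1$ is $q/(n+3)$. Thus
\[
2(n+\max\{1,Lq\})\le2(n+3)R(L)\le5nR(L),
\]
which settles $3\le m\le21$. If $m\ge22$ and $L\ge2$, then $(q-7)n\ge24$, and
\[
\frac{R(L)-1}{L}\ge\frac{R(2)-1}{2}=\frac{q(2n+7+q)}{2(n+3)(n+4)}\ge\frac qn.
\]
This gives (\ref{eq:goal}) with $w(n)=2n$.

It remains to treat $(a,b)=(2,1)$ with $m\ge22$. Equations (\ref{eq:Z}) and (\ref{eq:W1}) give
\[
Z_{l}=y-c\,y(1-y^{2}),\qquad y=1-\frac ln\in(0,1],\qquad c=\frac{(m+1)n^{2}}{(m-1)(n-1)^{2}}\le5.
\]
Hence $5y^{3}-4y\le Z_{l}\le1$, so $|Z_{l}|\le1.4$. Here $\lambda=3m+1$, and (\ref{eq:r0}) gives
\[
\frac{\lambda\gamma^{(0)}}{\sqrt{nn'}}\le\frac{(3m+1)\sqrt{n'}}{(n'+m)^{3/2}}\le\frac{2(3m+1)}{3\sqrt3\,m}\le1.2 .
\]
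Therefore $\lambda\gamma\le2\sqrt{nn'}$, and (I) holds in every case.

\end{document}
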